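\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\ee}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RA}{\mathcal{R}}
\newcommand{\RAM}{[\partial\mathcal{R}]_-}
\newcommand{\clint}{\mathsf{cl}(\mathsf{int}(\mathcal{R}))}

\title{On the Barrier Equation of the Robust Admissible Set:\\
Two Counterexamples and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine the barrier theorem of Ru{\ss}wurm, L\'evine and Streif for
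constrained nonlinear systems with bounded disturbances. It asserts that, along
a trajectory in the barrier, the adjoint ending at the gradient of the active
constraint is normal to the barrier, and that the min-max and the max-min of the
Hamiltonian both vanish. Two explicit examples show that the theorem is false as
stated. We prove its entire conclusion, for an active constraint with nonzero
gradient, under two additional assumptions: Isaacs' condition along the
trajectory, and a \emph{decisive contact condition}, which says that nearby
inadmissible states fail, to first order, at the contact under consideration. If
normals are understood as outward regular normals, both assumptions are also
necessary. They hold, in particular, when control and disturbance enter through
separate additive terms, the robust admissible set is locally determined by a
finite horizon, and the worst case over that horizon is unique. The proof rests
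on one increment formula. It uses no maximum principle, no convexity and no
compactness of the set of trajectories.
\end{abstract}

\section{Introduction}

This paper concerns the \emph{robust admissible set} of a constrained control
system. A state belongs to this set if a single open-loop control, applied from
that state, respects the constraints forever under every disturbance. The part
of its boundary that lies strictly inside the constraints is the \emph{barrier}.
The main result of Ru{\ss}wurm, L\'evine and Streif \cite[Theorem~1]{RLS}
describes the trajectories in the barrier by an adjoint equation and a
saddle-point condition on the Hamiltonian.

Our purpose is to give a simple proof of this description. This cannot be done
under the assumptions of \cite{RLS} alone, because the theorem does not hold in
that generality. We therefore determine which assumptions are missing and give a
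short proof under them. The following example shows one of the two obstructions.

\subsection{Introductory Example: Braking before a Wall}\label{sec:intro-ex}

A vehicle with position $x_1$ and speed $x_2$ must stay behind a wall, and its
brake is affected by a disturbance:
\begin{equation}\label{eq:brake}
\dot x_1=x_2,\qquad \dot x_2=(u-d)^2-2,\qquad u,d\in[-1,1],\qquad
g_1(x)\triangleq x_1\le 0 .
\end{equation}
Here $(u-d)^2$ is the textbook example of a function without a saddle point. The
control $u=0$ gives $\dot x_2\le-1$ for every $d$. Against any control, the
disturbance equal to $-1$ when $u\ge0$ and to $1$ otherwise gives
$\dot x_2\ge-1$. Hence $u=0$ minimizes the worst-case value of $\sup_t x_1(t)$,
and the robust admissible set is
\begin{equation}\label{eq:brakeR}
\RA=\{x\in\R^2\mid x_1+\tfrac12\max(x_2,0)^2\le0\}.
\end{equation}
The inputs $\bar u=0$, $\bar d=1$ generate the curve
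$x(t)=(-\tfrac12(1-t)^2,\,1-t)$, which follows the barrier and touches the wall
at $t=1$. The adjoint ending at $Dg_1^\top=(1,0)^\top$ is
$\lambda(t)=(1,1-t)^\top$, and the Hamiltonian is
$H(t,u,d)=(1-t)\big((u-d)^2-1\big)$. Therefore
\begin{equation}\label{eq:gap}
\min_u\max_d H(t,u,d)=0,\qquad \max_d\min_u H(t,u,d)=t-1<0
\qquad(0\le t<1),
\end{equation}
whereas \cite[Theorem~1]{RLS} asserts that both values vanish.
Section~\ref{sec:examples} checks that this system meets all the assumptions of
\cite{RLS}. It also presents a second obstruction, which occurs even for a linear
system without disturbance.

\subsection{Overview of Earlier Work}

Barriers, and the condition that the min-max and the max-min of the Hamiltonian
agree, go back to Isaacs \cite{Isaacs}. Semi-permeable boundaries were studied
by Quincampoix \cite{Quincampoix} for differential inclusions. For games played
with strategies, Cardaliaguet \cite{Cardaliaguet} proved that the boundaries of
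the victory domains solve Isaacs' equation in a weak sense.

De Don\'a and L\'evine \cite{DL} introduced the barrier equation for admissible
sets of undisturbed systems. Uncontrolled systems with disturbances are treated
in \cite{EAS}, and both inputs are combined in \cite{RLS}. The proof in
\cite{RLS} freezes each input in turn and invokes \cite[Theorem~7.1]{DL} twice,
thereby relying on the maximum principle for boundaries of reachable sets. We
know of no other proof. A related construction, for feedback controls and
separated dynamics, is used in \cite{HBBH}. Open-loop worst-case problems in
general require multipliers that are measures on the set of worst cases, see
Vinter \cite{Vinter}.

The argument closest to ours is the proof of \cite[Proposition~6.1]{DL}. There,
a needle-perturbed trajectory issued from an inadmissible state is compared with
the nominal one at the time when it reaches the constraint boundary. We borrow this
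comparison. We add a choice of comparison disturbance, and we obtain the whole
theorem from the resulting inequality. Our increment formula is a variant of the
classical one of Rozonoer \cite{Rozonoer}, and the use of a unique worst case is
in the spirit of Danskin \cite{Danskin}.

\subsection{Content and Contributions of the Paper}

Our contributions are the following.
\begin{itemize}
\item We disprove \cite[Theorem~1]{RLS} by two independent examples.
\item For an active constraint with nonzero gradient, we prove all the
conclusions of that theorem under the additional assumptions (H7) and (H8) of
Section~\ref{sec:main}. With the notion of normal in
Definition~\ref{def:normal}, these assumptions are also necessary. The corrected
theorem thus covers every trajectory for which the original conclusion, so
understood, is true.
\item We give sufficient conditions for (H7) and (H8) that involve neither the
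adjoint nor the Hamiltonian: finite determination of $\RA$, uniqueness of the
worst case, and separated dynamics.
\end{itemize}

Sections~\ref{sec:RA} and~\ref{sec:boundary} fix the setting and recall the
statement under study. Section~\ref{sec:main} contains the corrected theorem and
its proof, which uses no result of \cite{RLS} or \cite{DL}. The examples are
completed in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion}
concludes.

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $Dh$ is the gradient of $h$ written as
a row, and $L_fh(x,u,d)\triangleq Dh(x)f(x,u,d)$.
\item $a\Join_\tau b$ is the input equal to $a$ before time $\tau$ and to $b$
from $\tau$ on. Input values are identified with constant inputs.
\item A time $t$ is a Lebesgue point of an input $v$ if the mean of
$\|v(\cdot)-v(t)\|$ over $[t-\ee,t+\ee]\cap[0,\infty)$ tends to $0$ with $\ee$.
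Almost every time is one.
\item For $\delta_k>0$, the notation $a_k\ge-o(\delta_k)$ means
$\liminf_k a_k/\delta_k\ge0$.
\end{itemize}

\section{The Robust Admissible Set}\label{sec:RA}

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u,d),\qquad x\in\R^n,\qquad g_j(x)\le0,\quad j=1,\dots,p .
\end{equation}
The controls $u\in\U$ and the disturbances $d\in\D$ are the measurable functions
on $[0,\infty)$ with values in nonempty compact sets $\UU$ and $\DD$. We write
$v=(u,d)$, and $x^{(t,y,v)}=x^{(t,y,u,d)}$ for the integral curve that starts
from $y$ at time $t$. Let $\G$, $\G_-$ and $\G_0$ be the sets where $\max_jg_j$
is nonpositive, negative and zero, respectively, and let
$\II(z)\triangleq\{j\mid g_j(z)=0\}$.

\begin{definition}
A control $u$ is \emph{safe from} $(t,y)$ if $x^{(t,y,u,d)}(s)\in\G$ for all
$d\in\D$ and all $s\ge t$. The \emph{robust admissible set} $\RA$ consists of
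the states $y$ for which some control is safe from $(0,y)$. The set $\RA_T$ is
defined likewise with $s\in[0,T]$.
\end{definition}

Since \eqref{eq:sys} is autonomous, any initial time may be used in place of
$0$. The assumptions of \cite{RLS} are as follows.
\begin{itemize}
\item[(H1)] $f$ is $\mathcal C^2$ on a neighborhood of $\R^n\times\UU\times\DD$.
\item[(H2)] $|x^\top f(x,u,d)|\le C(1+\|x\|^2)$ on $\R^n\times\UU\times\DD$ for
some constant $C$.
\item[(H3)] $f(x,\UU,\DD)$ is convex for every $x$.
\item[(H4)] The $g_j$ are $\mathcal C^2$, and $\G_0$ is a piecewise
$\mathcal C^1$ hypersurface.
\item[(H5)] There are $y\in\partial\RA$ and $u\in\U$ such that
$\sup_{s\ge0}\max_jg_j(x^{(0,y,u,d)}(s))=0$ for all $d\in\D$.
\item[(H6)] The set of $z\in\G_0$ at which some $(u,d)$ satisfies
$L_fg_j(z,u,d)=0$ for $j\in\II(z)$ is nonempty and locally
$\mathcal C^1$-diffeomorphic to a polytope of dimension $n-2$.
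\end{itemize}

\begin{remark}
Our counterexamples satisfy all six assumptions. Our proofs use only (H1), (H2)
and $g_j\in\mathcal C^1$, \emph{which we assume from now on}. By (H2), curves
issued from a bounded set stay in a fixed ball on each bounded time interval. On
this ball $f$ is bounded and Lipschitz, so Gronwall's inequality applies with
constants that do not depend on the inputs.
\end{remark}

\section{Trajectories in the Barrier}\label{sec:boundary}

The barrier is the set $\RAM\triangleq\partial\RA\cap\G_-$. The trajectories
considered in \cite{RLS} are of the following kind.

\begin{definition}
Let $\bar u$ be safe from $(0,\bar x)$, let $\bar d\in\D$, and set
$\bar v\triangleq(\bar u,\bar d)$ and $x(\cdot)\triangleq x^{(0,\bar x,\bar v)}$.
This curve is a \emph{barrier arc} with contact time $\bar t\in(0,\infty)$ if
$x(t)\in\RAM$ for $0\le t<\bar t$ and $z\triangleq x(\bar t)\in\G_0$.
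\end{definition}

Any disturbance can be appended to $\bar d$ at any time. Consequently,
\begin{equation}\label{eq:safe}
\bar u\text{ is safe from }(t,x(t))\text{ for every }t\ge0 .
\end{equation}
Given a barrier arc and $i\in\II(z)$, define the adjoint and the Hamiltonian on
$[0,\infty)$ by
\begin{equation}\label{eq:adj}
\dot\lambda=-A(t)^\top\lambda,\qquad \lambda(\bar t)=Dg_i(z)^\top,\qquad
H(t,u,d)\triangleq\lambda(t)^\top f(x(t),u,d),
\end{equation}
where $A(t)\triangleq\frac{\partial f}{\partial x}(x(t),\bar v(t))$. The function
$H$ is continuous, and $H(\bar t,u,d)=L_fg_i(z,u,d)$.

The barrier need not be smooth, and \cite{RLS} does not define its normals. We
use the following standard notion.

\begin{definition}\label{def:normal}
A vector $\nu$ is an \emph{outward regular normal} at
$q\in\RA\cap\partial\RA$ if, for every $c>0$, all $y\notin\RA$ close enough to
$q$ satisfy $\nu^\top(y-q)\ge-c\|y-q\|$.
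\end{definition}

By continuity, the inequality extends to the points $y\in\partial\RA$ close to
$q$. Applying it on both sides of $q$ shows that
\begin{equation}\label{eq:orth}
\nu^\top\dot\gamma(0)=0\quad\text{for every curve }
\gamma:(-\eta,\eta)\to\partial\RA\text{ that is differentiable at }0
\text{ with }\gamma(0)=q .
\end{equation}
Where $\RA$ is locally one side of a $\mathcal C^1$ hypersurface, the nonzero
outward regular normals are the usual outer normals.

We can now recall \cite[Theorem~1]{RLS}. It states that, under (H1)--(H5), for
every barrier arc in $\clint$ and $i\in\II(z)$, the adjoint \eqref{eq:adj} is
nonzero and has the following properties.
\begin{itemize}
\item[(C1)] $\min_{u\in\UU}\max_{d\in\DD}H(t,u,d)=H(t,\bar v(t))=0$ at every
Lebesgue point $t\le\bar t$ of $\bar v$, and at $t=\bar t$.
\item[(C2)] $\max_{d\in\DD}\min_{u\in\UU}H(t,u,d)=0$ at the same times.
\item[(C3)] $\lambda(t)$ is normal to the barrier at $x(t)$ for almost every
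$t\le\bar t$.
\end{itemize}
At $t=\bar t$, (C1) and (C2) form the ultimate tangentiality condition on
$L_fg_i(z,\cdot,\cdot)$. As in \cite[Proposition~7]{RLS}, the value
$\bar v(\bar t)$ may be redefined if $\bar t$ is not a Lebesgue point. We
understand (C3) in the sense of Definition~\ref{def:normal}. This choice plays
no role in the counterexamples, which violate (C1) or (C2).

\section{The Barrier Equation at a Decisive Contact}\label{sec:main}

Throughout this section, a barrier arc and an index $i\in\II(z)$ are fixed.

\subsection{The Decisive Contact Condition}

From a state outside $\RA$, every control leads to the violation of some
constraint, at some time, under some disturbance. The final condition in
\eqref{eq:adj} presupposes that, near the arc, this happens for the constraint
$i$, near the time $\bar t$, and under a disturbance near $\bar d$. Our first
assumption makes this explicit.

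\begin{itemize}
\item[(H7)] For almost every $t\in(0,\bar t)$ the following holds. Let
$y_k\notin\RA$ tend to $x(t)$, let $\ee_k\ge0$ tend to $0$, and let $u\in\UU$.
Set
\[
u_k\triangleq u\Join_{t+\ee_k}\bar u,\qquad
\delta_k\triangleq\|y_k-x(t)\|+\ee_k .
\]
Then, along a subsequence, there are times $s_k\to\bar t$ and disturbances
$d_k\to\bar d$ in $L^1(t,\bar t)$ such that
\begin{equation}\label{eq:H7}
g_i\big(x^{(t,y_k,u_k,d_k)}(s_k)\big)\ge-o(\delta_k).
\end{equation}
\end{itemize}
The second assumption is Isaacs' condition, required only along the arc.
\begin{itemize}
\item[(H8)] $\min_{u\in\UU}\max_{d\in\DD}H(t,u,d)
=\max_{d\in\DD}\min_{u\in\UU}H(t,u,d)$ for all $t\in[0,\bar t]$.
\end{itemize}

The tolerance $o(\delta_k)$ in \eqref{eq:H7} is included so that (H7) is
necessary as well as sufficient. In the following basic case the left side of
\eqref{eq:H7} is positive.

\begin{proposition}\label{prop:unique}
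Assumption (H7) holds if there is $T>0$ with the following two properties.
\begin{itemize}
\item[(U1)] $\RA$ and $\RA_T$ coincide in a neighborhood of
$\{x(t)\mid0<t<\bar t\}$.
\item[(U2)] The worst case for $\bar u$ is unique: if an index $j$, disturbances
$d_k$ and times $s_k\in[0,\bar t+T]$ satisfy
$g_j(x^{(0,\bar x,\bar u,d_k)}(s_k))\to0$, then $j=i$, $s_k\to\bar t$ and
$d_k\to\bar d$ in $L^1(0,\bar t)$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $t$, $y_k$ and $u_k$ as in (H7). By (U1), $y_k\notin\RA_T$ for large $k$.
Along a subsequence there are thus a fixed index $j$, disturbances $d_k$ and
times $s_k\in[t,t+T]$ with $g_j(x^{(t,y_k,u_k,d_k)}(s_k))>0$. We may take
$d_k=\bar d$ on $[0,t)$. By Gronwall's inequality, this curve is within
$O(\delta_k)$ of $x^{(0,\bar x,\bar u,d_k)}$ on $[t,t+T]$. Since $\bar u$ is
safe, $g_j\le0$ along the latter curve. Hence
$g_j(x^{(0,\bar x,\bar u,d_k)}(s_k))\to0$, and (U2) gives the claim.
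\end{proof}

Without disturbance, (U2) says that on $[0,\bar t+T]$ the trajectory touches
$\G_0$ only once, and that only one constraint is active there.

\subsection{An Increment Formula}

\begin{lemma}\label{lem:inc}
Let $t\in(0,\bar t)$, $y_k\to x(t)$, $0\le\ee_k\to0$ and $s_k\to\bar t$, and set
$\delta_k\triangleq\|y_k-x(t)\|+\ee_k$. Let $v_k,w_k\in\U\times\D$ agree on
$[t+\ee_k,\infty)$, with $w_k\to\bar v$ in $L^1(t,\bar t)$. Then
\begin{multline}\label{eq:inc}
g_i\big(x^{(t,y_k,v_k)}(s_k)\big)-g_i\big(x^{(t,x(t),w_k)}(s_k)\big)\\
=\lambda(t)^\top(y_k-x(t))
+\int_t^{t+\ee_k}\big(H(s,v_k(s))-H(s,w_k(s))\big)\,ds+o(\delta_k).
\end{multline}
\end{lemma}

\begin{proof}
Write $\xi_k\triangleq x^{(t,y_k,v_k)}$, $\zeta_k\triangleq x^{(t,x(t),w_k)}$
and $e_k\triangleq\xi_k-\zeta_k$. The inputs are bounded, so
$\int_t^{s_k}\|w_k-\bar v\|\to0$. By Gronwall's inequality, $\zeta_k-x\to0$ and
$e_k=O(\delta_k)$, uniformly on $[t,s_k]$. Moreover $\dot e_k=A_ke_k+b_k$, where
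\[
A_k\triangleq\int_0^1\frac{\partial f}{\partial x}(\zeta_k+\theta e_k,w_k)\,d\theta,
\qquad b_k\triangleq f(\xi_k,v_k)-f(\xi_k,w_k).
\]
By \eqref{eq:adj}, it follows that
\[
\frac{d}{ds}\big(\lambda^\top e_k\big)=\lambda^\top(A_k-A)e_k+\lambda^\top b_k .
\]
Integrate this identity over $[t,s_k]$. The first term on the right contributes
$o(\delta_k)$, because $\int_t^{s_k}\|A_k-A\|\to0$. The second vanishes after
$t+\ee_k$, and before that time it equals $H(s,v_k(s))-H(s,w_k(s))+o(1)$,
uniformly in $s$. So $\lambda(s_k)^\top e_k(s_k)$ equals the right side of
\eqref{eq:inc}. Finally, $\xi_k(s_k)$ and $\zeta_k(s_k)$ tend to $z$, and
$\lambda(s_k)^\top\to Dg_i(z)$. By the mean value theorem, the left side of
\eqref{eq:inc} equals $\lambda(s_k)^\top e_k(s_k)+o(\delta_k)$.
\end{proof}

\subsection{The Corrected Barrier Theorem}

\begin{theorem}\label{thm:main}
Assume (H1), (H2) and $g_j\in\mathcal C^1$ for all $j$. Consider a barrier arc
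and an index $i\in\II(z)$ with $Dg_i(z)\ne0$. Then $\lambda$ never vanishes, and:
\begin{enumerate}
\item[(i)] $\bar d(t)$ maximizes $H(t,\bar u(t),\cdot)$ over $\DD$ at every
Lebesgue point $t\in(0,\bar t)$ of $\bar v$;
\item[(ii)] (C1) and (C3) both hold if and only if (H7) holds;
\item[(iii)] (C1), (C2) and (C3) all hold if and only if (H7) and (H8) hold.
\end{enumerate}
\end{theorem}

\begin{proof}
The adjoint equation is linear with a nonzero final value, so $\lambda$ never
vanishes.

\medskip\noindent\emph{The disturbance.}
Let $t\in(0,\bar t)$ be a Lebesgue point and $d\in\DD$. Apply
Lemma~\ref{lem:inc} with $y_k=x(t)$, $\ee_k=1/k$, $s_k=\bar t$, $w_k=\bar v$ and
$v_k=(\bar u,\,d\Join_{t+\ee_k}\bar d)$. The left side of \eqref{eq:inc} is
nonpositive, by \eqref{eq:safe} and $g_i(z)=0$. Dividing by $\ee_k$ and passing
to the limit gives $H(t,\bar u(t),d)\le H(t,\bar v(t))$, which is (i).

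\medskip\noindent\emph{The main inequality.}
Assume (H7). Let $P\subset(0,\bar t)$ be the set of Lebesgue points at which it
applies; this set has full measure. Fix $t\in P$, and take
$y_k,\ee_k,u,u_k,d_k,s_k$ as in (H7). Apply Lemma~\ref{lem:inc} with
\[
v_k=(u_k,d_k),\qquad w_k=(\bar u,\ \bar d\Join_{t+\ee_k}d_k).
\]
The control in $w_k$ is $\bar u$, so $g_i(x^{(t,x(t),w_k)}(s_k))\le0$ by
\eqref{eq:safe}. Together with \eqref{eq:H7}, this shows that the left side of
\eqref{eq:inc} is at least $-o(\delta_k)$. On $[t,t+\ee_k)$ we have $u_k=u$ and
$w_k=\bar v$. Since $t$ is a Lebesgue point we obtain, along a subsequence,
\begin{equation}\label{eq:star}
\lambda(t)^\top(y_k-x(t))
+\ee_k\Big(\max_{d\in\DD}H(t,u,d)-H(t,\bar v(t))\Big)\ge-o(\delta_k).
\end{equation}

First take $\ee_k=0$. Then \eqref{eq:star} shows that no sequence $y_k\notin\RA$
tending to $x(t)$ satisfies $\lambda(t)^\top(y_k-x(t))<-c\|y_k-x(t)\|$ with a
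fixed $c>0$. This is (C3). The arc itself lies in $\partial\RA$ and has
derivative $f(x(t),\bar v(t))$ at $t$. So \eqref{eq:orth} gives
$H(t,\bar v(t))=0$.

Next take $\ee_k=1/k$. As $x(t)\in\partial\RA$, we can choose $y_k\notin\RA$
with $\|y_k-x(t)\|\le\ee_k^2$. Dividing \eqref{eq:star} by $\ee_k$ gives
$\max_dH(t,u,d)\ge0$ for every $u\in\UU$. With (i), we conclude that for all
$t\in P$
\begin{equation}\label{eq:minmax}
\min_{u\in\UU}\max_{d\in\DD}H(t,u,d)=\max_{d\in\DD}H(t,\bar u(t),d)
=H(t,\bar v(t))=0 .
\end{equation}

\medskip\noindent\emph{The remaining times.}
The three expressions in \eqref{eq:minmax} are continuous functions of the pair
$(t,\bar v(t))$. If $t\in[0,\bar t]$ is a Lebesgue point, there are $t_k\in P$
with $(t_k,\bar v(t_k))\to(t,\bar v(t))$, so \eqref{eq:minmax} holds at $t$. If
$\bar t$ is not a Lebesgue point, take $t_k\in P$ tending to $\bar t$ and
redefine $\bar v(\bar t)$ as a cluster point of $\bar v(t_k)$ in the compact set
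$\UU\times\DD$. Then \eqref{eq:minmax} holds at $\bar t$ too. This proves (C1).

\medskip\noindent\emph{The converse.}
Assume (C1) and (C3). Let $t\in(0,\bar t)$ be a Lebesgue point at which
$\lambda(t)$ is an outward regular normal, and let $y_k,\ee_k,u$ be as in (H7).
By (C1) there is $d\in\DD$ with $H(t,u,d)\ge0$. Take
$d_k=d\Join_{t+\ee_k}\bar d$ and $s_k=\bar t$. Lemma~\ref{lem:inc}, with
$v_k=(u_k,d_k)$ and $w_k=\bar v$, gives
\[
g_i\big(x^{(t,y_k,u_k,d_k)}(\bar t)\big)
=\lambda(t)^\top(y_k-x(t))+\ee_kH(t,u,d)+o(\delta_k)\ge-o(\delta_k).
\]
This is (H7), and (ii) is proved. Finally, both sides of (H8) are continuous in
$t$. Hence, given (C1), the properties (C2) and (H8) are equivalent, which
proves (iii).
\end{proof}

Being equivalent to (C1) and (C3), assumption (H7) is not in general easier to
verify than they are. The following consequence is the form meant for use.

\begin{corollary}\label{cor:sep}
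In the setting of Theorem~\ref{thm:main}, assume (U1) and (U2). Then (C1) and
(C3) hold. If moreover $f(x,u,d)=f_1(x,u)+f_2(x,d)$, then (C2) holds as well,
and at the times listed in (C1)
\[
H(t,\bar u(t),d)\le H(t,\bar u(t),\bar d(t))=0\le H(t,u,\bar d(t))
\qquad\forall(u,d)\in\UU\times\DD .
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:unique} gives (H7). In the separated case
$H=H_1(t,u)+H_2(t,d)$, so (H8) holds. By \eqref{eq:minmax}, $\bar d(t)$
maximizes $H_2(t,\cdot)$ and $\bar u(t)$ minimizes $H_1(t,\cdot)$.
\end{proof}

\begin{remark}
The condition $Dg_i(z)\ne0$ is already required by the assertion of \cite{RLS}
that $\lambda$ is nonzero. In \cite{RLS} the gradients of the constraints active
at $z$ are taken to agree. Properties (C1)--(C3) are unchanged when $\lambda$ is
multiplied by a positive constant, so in that situation they pass from one
active index to all. Otherwise Theorem~\ref{thm:main} applies to each index
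separately.
\end{remark}

\section{Back to the Examples}\label{sec:examples}

\subsection{Braking: Failure of Isaacs' Condition}

\begin{proposition}\label{prop:brake}
System \eqref{eq:brake} satisfies (H1)--(H6). The curve of
Section~\ref{sec:intro-ex} is a barrier arc in $\clint$ for which (H7) holds and
(C2) fails.
\end{proposition}

\begin{proof}
The vector field is polynomial and $f(x,\UU,\DD)=\{x_2\}\times[-2,2]$, which
gives (H1)--(H3). The set $\G_0$ is a line, which gives (H4). From $y=0$ with
$u=0$, every disturbance yields $x_1(s)\le-s^2/2$, so (H5) holds. Since
$L_fg_1=x_2$, the set in (H6) is the single point $0$.

By \eqref{eq:brakeR}, $\RA=\clint$ and the curve is a barrier arc with
$\bar t=1$. Equation \eqref{eq:gap} shows that (C2) fails. On the other hand
(C1) holds, and so does (C3), because $\lambda(t)^\top$ is the gradient of
$x_1+\frac12x_2^2$ at $x(t)$. Theorem~\ref{thm:main}(ii) then gives (H7).
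\end{proof}

The example locates a gap in the proof in \cite{RLS}, which freezes $\bar d$ and
treats the arc as a barrier arc of the resulting undisturbed system. Here, with
$d=1$ frozen, the control $u=1$ brakes twice as hard as $\bar u$. For $t<1$ the
arc is therefore interior to the admissible set of the frozen system.

\begin{remark}
To see Corollary~\ref{cor:sep} at work, replace the second equation of
\eqref{eq:brake} by $\dot x_2=2u+d$. The set $\RA$ and the arc are unchanged,
now with $\bar u=-1$ and $\bar d=1$. Property (U1) holds with $T=2$, since
$\RA_2$ and $\RA$ agree on $\{x_2<2\}$. Under $\bar u$ and an arbitrary $d$,
\[
x_1(s)=-\tfrac12(1-s)^2-\int_0^s(s-r)(1-d(r))\,dr .
\]
Both terms are nonpositive. Their sum can tend to $0$ only if $s\to1$ and
$d\to1$ in $L^1(0,1)$, which is (U2).
\end{remark}

\subsection{Slalom: Failure of the Final Condition}

We now take $\DD=\{0\}$, so that (H8) is trivially true. A vehicle advances at
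unit speed and must pass between two obstacles:
\begin{equation}\label{eq:slalom}
\begin{gathered}
\dot x_1=1,\qquad\dot x_2=x_3,\qquad\dot x_3=u\in[-1,1],\\
g_1(x)\triangleq x_2-\tfrac12(x_1-1)^2-(x_1-2)^2,\qquad
g_2(x)\triangleq-x_2+\tfrac12(x_1-1)^2-(x_1-3)^2 .
\end{gathered}
\end{equation}
The control $\bar u(t)=\operatorname{sign}(t-1)$ generates the curve
$x(t)=\big(t,\ \tfrac12(t-1)|t-1|,\ |t-1|\big)$.

\begin{proposition}\label{prop:slalom}
System \eqref{eq:slalom} satisfies (H1)--(H6). The above curve is a barrier arc
in $\clint$, with $\bar t=2$ and $\II(z)=\{1\}$, for which (C1) fails.
\end{proposition}

\begin{proof}
For $t\in[0,1]$ we have $g_1(x(t))=-(t-1)^2-(t-2)^2$ and
$g_2(x(t))=4t-8\le-4$. For $t\ge1$ we have $g_1(x(t))=-(t-2)^2$ and
$g_2(x(t))=-(t-3)^2$. So $\bar u$ is safe, and the curve touches $\G_0$ exactly
at $t=2$ and $t=3$.

\medskip\noindent\emph{The arc lies in the boundary.}
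Let $t\in[0,2]$ and $\ee\ge0$. Let $\xi$ start from $x(t)+(0,\ee,0)$ at time
$t$, under any control $u$. Then $e\triangleq\xi_2-x_2$ satisfies
$e(s)=\ee+\int_t^s(s-r)(u(r)-\bar u(r))\,dr$, and therefore
\[
2g_1(\xi(2))+g_2(\xi(3))=2e(2)-e(3)
=\ee+\int_t^3\min(r-1,3-r)\,\big(\bar u(r)-u(r)\big)\,dr\ \ge\ \ee .
\]
The inequality holds because $\bar u(r)$ is the sign of $\min(r-1,3-r)$. For
$\ee>0$ a constraint is violated, so $x(t)\in\partial\RA$. For $\ee=0$ we see
that $\bar u$ minimizes $\sup_s\max_jg_j$, as in \cite{RLS}.

\medskip\noindent\emph{The arc lies in $\clint$.}
The points $x(t)+(0,\ \alpha+\beta(t-\frac52),\ \beta)$ with $0<t<2$ and
$4|\alpha|<\beta<1$ form an open set whose closure contains the arc. Starting
from such a point at time $t$, the control $\bar u$ gives
$e(s)=\alpha+\beta(s-\frac52)$. The inequality $|\beta r|\le r^2+\beta^2/4$
yields $-(s-3)^2\le e(s)\le(s-2)^2$ for all $s$, and $|e|<4$ on $[0,1]$. By the
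formulas for $g_j(x(s))$, both constraints are satisfied. The open set is thus
contained in $\RA$.

\medskip\noindent\emph{The assumptions.}
The system is affine, so (H1)--(H3) hold. Since $g_1+g_2<0$, the set $\G_0$ is
the disjoint union of two smooth graphs, which gives (H4). The pair
$(x(0),\bar u)$ gives (H5). Finally $L_fg_1=x_3-3x_1+5$ and
$L_fg_2=5-x_1-x_3$, so the set in (H6) consists of two disjoint smooth curves.

\medskip\noindent\emph{The Hamiltonian.}
We have $Dg_1(x(2))=(-1,1,0)$, so $\lambda(t)=(-1,1,2-t)^\top$. For $1<t<2$ this
gives $H(t,u)=(2-t)(u-1)$, whose minimum is $2(t-2)<0$. Hence (C1) fails.
\end{proof}

\begin{remark}
Ending the adjoint at the second contact does not help. That choice gives
$\mu(t)=(2,-1,t-3)^\top$, for which the minimum of the Hamiltonian on $(0,1)$ is
$2(t-1)<0$. It is the combination $2\lambda+\mu=(0,1,1-t)^\top$ that satisfies
the minimum condition with value $0$, so the arc is governed by both contacts
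together. As there is no disturbance, the example also contradicts the
undisturbed statement in the form in which \cite{RLS} quotes it from
\cite[Theorem~7.1]{DL}.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

The barrier theorem of \cite{RLS} does not follow from (H1)--(H6). For an active
constraint with nonzero gradient, and with outward regular normals, its
conclusion holds exactly when the contact is decisive and Isaacs' condition
holds along the arc. Propositions~\ref{prop:brake} and~\ref{prop:slalom} show
that neither requirement can be dropped. Normality, the vanishing of the
Hamiltonian and the optimality of the control all come from the single
inequality \eqref{eq:star}, and ultimate tangentiality follows by continuity.

The slalom example shows that backward integration from the gradient of one
constraint can miss barrier arcs. We have not treated arcs governed by several
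contacts, for which measure multipliers as in \cite{Vinter} appear to be the
natural tool.

\end{document}
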